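\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Accuracy of Virtual Phases for Lifetimes and\\ Fertility Schedules with Bounded Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The virtual phase method replaces the life of an individual by a chain of exponential phases. This article determines how accurate any Markov scheme with $n$ phases can be when the range of ages is bounded. We consider densities $(x-a)^{\alpha}(1-x)^{\beta}f_1(x)$ on $(a,1)$, with $\alpha,\beta>-1$ and $f_1$ smooth and positive, in total variation and in the Kolmogorov distance. If $a>0$, as for a fertility schedule, the smallest error has exact order $n^{-(\min(\alpha,\beta)+1)/2}$, whether or not returns to earlier phases are allowed. If $a=\alpha=0$, as for a lifetime, the order without returns is $n^{-(\beta+1)/2}$. Returns leave this order unchanged for $\beta\le0$ and improve it to exactly $(n\log n)^{-(\beta+1)/2}$ for $\beta>0$. In particular, the best phase-type approximation of a uniform distribution has error of order $n^{-1/2}$, which the virtual phase method attains.
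\end{abstract}

\section{Introduction}

Human reproduction is confined to an interval of ages, and life tables end at a limiting age. A time-homogeneous Markov model with finitely many states has neither property: an event that is possible at one positive age is possible at all of them. Such models are nevertheless a standard route to tractable equations. Nosova \cite{Nosova} describes a population as an autonomous queuing system with an unlimited number of servers. She studies it by the virtual phase method, in which a life becomes a chain of short exponential phases whose number tends to infinity.

A computation has to stop at finitely many phases. We ask how small the error can be with $n$ phases, and whether it helps to allow feedback, that is, returns to phases already visited. We find the exact order of the error for densities that are smooth and positive inside a bounded interval and behave like powers at its ends, in two cases. If the interval starts at a positive age, feedback never improves the order. If the density is smooth and positive at age zero, feedback saves a factor of order $\log n$ in the number of phases precisely when the density tends to zero at the limiting age. So the accuracy attainable at the end of the interval depends on what happens at its beginning.

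\section{Approximation by Exponential Phases: A Review}

Mixtures of Erlang distributions with a common rate are dense among the distributions on the half-line \cite{Schassberger}, and the virtual phase method rests on this construction. Absorption times of arbitrary finite Markov chains form the wider class of phase-type distributions \cite{Neuts}. Upper bounds for the error of Erlang mixtures have been given by Sang\"uesa \cite{Sanguesa}, who also accelerates the convergence, and recently by Nguyen \cite{Nguyen}.

A lower bound has to cover every chain with $n$ states. Aldous and Shepp \cite{AS} proved that the squared coefficient of variation is at least $1/n$, which settles the approximation of a constant in terms of variance. Koren\v{c}iak, Kr\v{c}\'al and \v{R}eh\'ak \cite{KKR} used this theorem and numerical experiments to argue that intervals of zero density require many phases. For a fixed density, however, the variance bound imposes no restriction once $n$ is large. The steepest increase property of O'Cinneide and Yao \cite{OC,Yao} says that a phase-type density divided by $x^{n-1}$ is nonincreasing. At an endpoint $a>0$ with exponent $\alpha$ it gives a lower bound of order $n^{-(\alpha+1)}$, the square of the bound proved below. We know of no published lower bound of the correct order, even for the uniform distribution.

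Several known ideas enter our proofs. The lower bounds use the decomposition of a Markov path along its loop erasure \cite[Chapter 9]{LL}. One of our counting estimates, \eqref{eq:onset}, is of the same kind as the hitting-time bound of Norris, Peres and Zhai \cite{NPZ}. Rings of phases appear in the exact representations of Mocanu and Commault \cite{MC}. Horv\'ath and Telek \cite{HT} add a long Erlang chain to such rings to remove negative coefficients; see also \cite{Cox}, which uses the same inversion identity as our Lemma~\ref{lem:weights}. In those works the rings supply prescribed complex poles. Here they produce a sharp endpoint, and the Erlang chain cancels the periodic repetitions of that endpoint.

\section{Phase Models of Lifetime and Fertility}

In the system of \cite{Nosova} an application is a person, the service time $\tau$ is the length of life, and $S(x)=\PP(\tau>x)$. A woman of age $x$ generates new applications with intensity $b(x)$, which we take to be independent of calendar time. The mean birth rate satisfies a Volterra equation whose kernel is proportional to the net maternity function $b(x)S(x)$. There are therefore two densities to approximate: $-S'$ and the normalized function $bS$.

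Write $p_k(y)=e^{-y}y^k/k!$. In the virtual phase method every phase has rate $\mu$, and phase $i$ is followed by phase $i+1$ with probability $q_i=S(i/\mu)/S((i-1)/\mu)$. The density $f=-S'$ is then replaced by
\begin{equation}\label{eq:vp}
\sum_{k\ge0}w_k\,p_k(\mu x),\qquad w_k=\mu\int_{k/\mu}^{(k+1)/\mu}f(y)\,dy .
\end{equation}
Any other nonnegative weights $w_0,\dots,w_{n-1}$ give, after normalization, the same chain with $n$ phases and with $q_i=\sum_{k\ge i}w_k/\sum_{k\ge i-1}w_k$.

\begin{definition}
A \emph{scheme of order $n$} is a continuous-time Markov chain $Z$ on at most $n$ transient phases, with initial distribution $\pi$, subgenerator $Q$ and absorption time $\tau$. It has \emph{no feedback} if $Q$ is triangular for some ordering of the phases. For a probability density $f$, let $\Delta_n(f)$ be the infimum of the $L^1(0,\infty)$ distance between $f$ and the density of $\tau$ over all schemes of order $n$. Let $\Delta_n^0(f)$ be the infimum over the schemes without feedback.
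\end{definition}

Three elementary facts will be used. First, for any vector $w\ge0$ the function $\pi e^{xQ}w$ is a multiple of the density of a scheme of the same order. Indeed, put $v=(-Q)^{-1}w$, delete the phases with $v_i=0$, and replace $Q$ by $\operatorname{diag}(v)^{-1}Q\operatorname{diag}(v)$, whose absorption rates are $w_i/v_i$. The definition thus also covers net maternity functions with arbitrary birth rates in the phases. Second, such functions can be added by placing the schemes side by side, and then the orders add. Third, normalizing a nonnegative approximant to have integral one at most doubles its distance from $f$.

We choose the unit of time so that the support ends at $1$, and consider probability densities
\begin{equation}\label{eq:f}
f(x)=(x-a)^{\alpha}(1-x)^{\beta}f_1(x)\quad(a<x<1),\qquad f(x)=0\quad\text{otherwise},
\end{equation}
where $\alpha,\beta>-1$ and $f_1\in C^\infty[a,1]$ is strictly positive. The sign $\asymp$ means that the ratio of the two sides stays between positive constants.

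\begin{theorem}\label{thm:main}
Let $f$ have the form \eqref{eq:f}, and let $n\to\infty$.
\begin{itemize}
\item[(A)] If $a>0$, then $\Delta_n(f)\asymp\Delta_n^0(f)\asymp n^{-(\min(\alpha,\beta)+1)/2}$.
\item[(B)] If $a=\alpha=0$, then $\Delta_n^0(f)\asymp n^{-(\beta+1)/2}$ and
\[
\Delta_n(f)\asymp
\begin{cases}
n^{-(\beta+1)/2},&-1<\beta\le0,\\
(n\log n)^{-(\beta+1)/2},&\beta>0.
\end{cases}
\]
\end{itemize}
The same orders hold for the uniform distance between distribution functions.
\end{theorem}

Three demographic examples illustrate the cases. For the Brass fertility polynomial $(x-a)(1-x)^2$ with $a>0$, multiplied by a smooth positive survival function, the order is $1/n$. For de Moivre's law $S(x)=1-x$ it is $n^{-1/2}$. For $S(x)=(1-x)^2$ it is $1/n$ without feedback and $1/(n\log n)$ with feedback.

\section{The Smallest Error of a Scheme with $n$ Phases}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the target distribution, but never on $n$ or on the scheme.

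\subsection{An auxiliary system with Poisson marks and the lower bounds}

The lower bounds rest on two observations. A sum of many small independent terms cannot have an endpoint that is much sharper than its standard deviation. A service time is conditionally such a sum, with variance at least of order $1/n$, unless its phases are visited again and again. We begin with the first observation.

\begin{lemma}\label{lem:sum}
Let $Y$ be a constant plus a finite sum of independent random variables with densities on $[0,h]$. Let $\delta=Ah$ with $A\ge50$, and suppose that $\Var Y\ge25\delta^2$. For real $x$ put $I_j=(x+j\delta,x+(j+1)\delta]$. Then
\[
\PP(Y\in I_0)\le5e^{2A}\,\PP(Y\le x)+5\sum_{j\ge2}e^{-A(j-1)}\,\PP(Y\in I_j).
\]
The same holds with $I_j=(x-(j+1)\delta,x-j\delta]$ and with $\PP(Y>x)$ in the first term.
\end{lemma}

\begin{proof}
For $-1/h\le s\le0$ let $\PP_s$ be the law tilted by $e^{sY}$. Let $m(s)$ and $\varsigma^2$ be the mean and variance of $Y$ under $\PP_s$. The summands remain independent, and the density of each is multiplied by at least $e^{-1}$. Hence $\varsigma^2\ge e^{-1}\Var Y\ge9\delta^2$.

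By the Berry--Esseen inequality \cite{vB}, the distribution function of $Y$ under $\PP_s$ differs from the normal one by at most $\varsigma^{-3}$ times the sum of the third absolute central moments. This is at most $h/\varsigma$. So every interval of length $\delta$ has $\PP_s$-probability at most $\delta/\varsigma$. If it lies in $[m(s)-\varsigma,m(s)+\varsigma]$, its probability is at least $(0.24-2/A)\delta/\varsigma\ge\delta/(5\varsigma)$. Removing the tilt gives
\[
\PP(Y\in I_0)\le5e^{sj\delta+|s|\delta}\,\PP(Y\in I_j)
\quad\text{whenever } I_j\subset[m(s)-3\delta,m(s)+3\delta].
\]
If $m(-1/h)>x+2\delta$, take $s=-1/h$ and the $j\ge2$ with $m(s)\in I_j$. If $m(0)\le x$, take $s=0$ and the $j\le-1$ with $m(0)\in I_j$. Otherwise $m(s)\in[x,x+2\delta]$ for some $s$, and we take $j=-1$. The last assertion follows by considering $-Y$.
\end{proof}

We now define the auxiliary system. Put $x_*=a$ if $a>0$ and $x_*=1$ if $a=0$. Fix $K$, $y_*$ and $c_0$ with
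\[
3(K^{-1}+e^{-K})\le x_*/32,\qquad y_*=x_*/(16K),\qquad 40\sqrt{3c_0}=y_*/4 .
\]
Given a constant $A\ge50$ and a small $\delta>0$, put
\[
h=\delta/A,\qquad \sigma=K/h,\qquad D=c_0/(\sigma\delta^2).
\]
Take a scheme of order $n$ and an independent Poisson process of \emph{marks} with rate $\sigma$. The marks cut the half-line into \emph{layers}. A layer is \emph{complete} if it ends before $\tau$. Let $d_j$ be the number of different phases visited in layer $j$, and let $R_y$ be the number of layers in which phase $y$ is visited. Let $J$ be the number of complete layers, and let $U$ be the number of complete layers with $d_j\le D$. Then
\begin{equation}\label{eq:N}
N:=\sum_jd_j=\sum_yR_y\ge D\,(J-U).
\end{equation}

\begin{lemma}\label{lem:cond}
There is a $\sigma$-field $\mathcal G$ such that, given $\mathcal G$, the time $\tau$ is a constant plus a finite sum of independent variables with densities on $[0,h]$, and
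\[
\PP\bigl(\tau\le2,\ U\ge\sigma x_*/8,\ \Var(\tau\mid\mathcal G)<25\delta^2\bigr)\le Ce^{-c/\delta}.
\]
The constants depend only on $x_*$ and $A$.
\end{lemma}

\begin{proof}
Consider the Markov chain whose state is the pair (phase, index of the layer). Let $z_1$ be its initial state, and let $z_{i+1}$ be the state entered at the last exit from $z_i$. The sequence stops at absorption and is the loop erasure of the path. The last exits cut $[0,\tau)$ into segments of lengths $T_1,T_2,\dots$. Each segment lies in one layer, and layer $j$ contains at most $d_j$ segments.

The paths with a given loop erasure are exactly the concatenations of loops at $z_1,z_2,\dots$ in which the loop at $z_i$ avoids $z_1,\dots,z_{i-1}$. The weight of such a path is a product over the loops and the connecting steps. Given the loop erasure, the $T_i$ are therefore independent, with densities proportional to $e^{-\sigma t}g_i(t)$. Here $g_i(t)$ is the probability that $Z$, started in the phase of $z_i$, is in that phase at time $t$ and has so far avoided a certain fixed set of phases. The strong Markov property at the first visit after time $u$ gives
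\begin{equation}\label{eq:sub}
\int_u^{u+s}g_i(t)\,dt\le\int_0^sg_i(t)\,dt\qquad(u,s\ge0).
\end{equation}
Let $\mathcal G$ be generated by the loop erasure and the variables $T_i\mathbf 1\{T_i>h\}$. Call a segment short if $T_i\le h$. Given $\mathcal G$, the short segments have independent lengths, with the above densities restricted to $[0,h]$. This proves the first assertion.

Let $m_i$ and $\varsigma_i$ be the conditional mean and standard deviation of a short $T_i$. We claim that $m_i\le8\varsigma_i$. If not, the interval $[m_i-2\varsigma_i,m_i+2\varsigma_i]$ lies strictly to the right of $[0,4\varsigma_i]\subset[0,h]$. The first interval has probability at least $3/4$ by Chebyshev's inequality. So does the second, by \eqref{eq:sub} and because $e^{-\sigma t}$ decreases. This is impossible.

Among the first $\lfloor3\sigma\rfloor$ layers, select the complete ones that contain at most $D$ segments. The selection is $\mathcal G$-measurable. Let $Y'$ be the total length of the short segments in these layers. There are at most $3\sigma D$ of them. On the event $\Var(\tau\mid\mathcal G)<25\delta^2$, the claim and the Cauchy--Schwarz inequality give
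\[
\EE(Y'\mid\mathcal G)\le8\,(3\sigma D\cdot25\delta^2)^{1/2}=y_*/4 .
\]
Since $e^u\le1+2u$ on $[0,1]$, on that event we have $\EE(e^{Y'/h}\mid\mathcal G)\le e^{y_*/(2h)}$. Hence $\PP(Y'\ge y_*\mid\mathcal G)\le e^{-y_*/(2h)}$ there.

By Chernoff bounds and the choice of $K$, two statements hold outside an event of probability $Ce^{-c\sigma}$. There are at most $3\sigma$ marks in $[0,2]$. At most $\sigma x_*/16$ of the first $\lfloor3\sigma\rfloor$ layers have length outside $[1/(K\sigma),h]$. If also $\tau\le2$ and $U\ge\sigma x_*/8$, then at least $\sigma x_*/16$ selected layers have length in that range. All their segments are short, so $Y'\ge y_*$. Together with the previous paragraph, this proves the bound.
\end{proof}

To count repeated visits we use the renewal structure at a phase $y$. A \emph{block} starts in $y$, runs until the next mark, and ends at the first time from that mark onward at which the chain is in $y$. Let $\rho_y$ be the defective distribution of its length, and let $|\rho_y|$ be its total mass. On $\{R_y=k+1\}$ the marked path consists of an initial part up to the first visit to $y$, then $k$ blocks, and then a final part. By the strong Markov property their joint law is a product measure, whose first and last factors do not depend on $k$. In particular,
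\begin{equation}\label{eq:ren}
\PP(\tau\in\cdot\,,\ R_y=k+1)=\eta_y*\rho_y^{*k},\qquad \eta_y=\PP(\tau\in\cdot\,,\ R_y=1).
\end{equation}

The following theorem requires no smoothness of the target.

\begin{theorem}\label{thm:lower}
Let $F$ be a continuous distribution function concentrated on $[a,1]$, where $0\le a<1$, and let $\alpha,\beta>-1$. For all large $n$ and every scheme of order $n$, the distance $\Delta=\sup_x|\PP(\tau\le x)-F(x)|$ satisfies the following bounds.
\begin{itemize}
\item[(i)] If $a>0$ and $F(a+y)\asymp y^{\alpha+1}$ as $y\downarrow0$, then $\Delta\ge cn^{-(\alpha+1)/2}$.
\item[(ii)] If $1-F(1-y)\asymp y^{\beta+1}$ as $y\downarrow0$, then $\Delta\ge c(n\log n)^{-(\beta+1)/2}$.
\item[(iii)] Under the assumption of {\rm(ii)}, $\Delta\ge cn^{-(\beta+1)/2}$ in each of these cases:
{\rm(a)} the scheme has no feedback;
{\rm(b)} $F(x+y)-F(x)\le Cy^{\beta+1}$ for all $x,y\ge0$;
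{\rm(c)} $a>0$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) we work at the endpoint $a$ and put $\theta=\alpha$. Otherwise we work at the endpoint $1$ and put $\theta=\beta$. Let $I_0,I_1,\dots$ be the consecutive intervals of length $\delta$ counted inward from that endpoint. For small $\delta$, the $F$-mass of $I_0$ is at least $2c_*\delta^{\theta+1}$, and that of $I_j$ is at most $C_*((j+1)\delta)^{\theta+1}$ for every $j\ge0$. Fix $A\ge50$ with
\[
5C_*\sum_{j\ge2}e^{-A(j-1)}(j+1)^{\theta+1}\le c_* .
\]
The probability that $\tau$ lies beyond the endpoint is at most $\Delta$, and $\PP(\tau\in I_j)$ is within $2\Delta$ of the $F$-mass of $I_j$. Apply Lemma~\ref{lem:sum} conditionally on $\mathcal G$, on the event $\Var(\tau\mid\mathcal G)\ge25\delta^2$. Taking expectations and using Lemma~\ref{lem:cond}, we obtain
\begin{equation}\label{eq:master}
c_*\delta^{\theta+1}\le C\Delta+Ce^{-c/\delta}+\PP(\tau\in I_0,\ U<\sigma x_*/8).
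\end{equation}
On $\{\tau\in I_0\}$ we have $3x_*/4\le\tau\le2$. Hence $\sigma x_*/2\le J\le3\sigma$ there, apart from an event of probability $Ce^{-c/\delta}$. By \eqref{eq:N},
\begin{equation}\label{eq:bad}
\PP(\tau\in I_0,\ U<\sigma x_*/8)\le\PP(\tau\in I_0,\ N\ge N_0)+Ce^{-c/\delta},
\qquad N_0=\frac{D\sigma x_*}{4}=\frac{c_0x_*}{4\delta^2}.
\end{equation}

Take $\delta=\varepsilon(nL)^{-1/2}$, where $L=1$ in (i) and (iii), and $L$ is an integer of order $\log n$ in (ii). Then $nL/N_0=C\varepsilon^2$. We show in each case that, for small $\varepsilon$, the last term of \eqref{eq:master} is at most
\begin{equation}\label{eq:goal}
C\Delta+C\varepsilon^2\delta^{\theta+1}+o(\delta^{\theta+1}),
\end{equation}
with $C$ independent of $\varepsilon$. Fixing a small $\varepsilon$ then gives $\Delta\ge c\delta^{\theta+1}$, as required.

\emph{Case} (i). Let $H_y=\sum_{k\ge0}\rho_y^{*k}$. Every block contains a mark, so $H_y$ gives mass at most $1+\sigma\delta=1+AK$ to any interval of length $\delta$. By \eqref{eq:ren}, the measure $\eta_y*H_y$ is dominated by the law of $\tau$, and
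\begin{equation}\label{eq:onset}
\EE(R_y;\ \tau\in I_0)=(\eta_y*H_y*H_y)(I_0)\le(1+AK)\,\PP(\tau\le a+\delta)\le C(\delta^{\alpha+1}+\Delta).
\end{equation}
Sum over $y$ and apply Markov's inequality in \eqref{eq:bad}. This gives \eqref{eq:goal}.

\emph{Case} (iii)(a). Each phase is occupied during at most one interval of time, so $N\le n+J$. For small $\varepsilon$ and large $n$ we have $n+3\sigma<N_0$. The right side of \eqref{eq:bad} is then at most $Ce^{-c/\delta}$.

\emph{Sticky phases.} For the remaining cases put $\varepsilon_0=e^{-AK}/2$, and call $y$ sticky if $\rho_y((\delta,\infty))\ge\varepsilon_0$. Let $B$ be the event that no sticky phase is visited. From a sticky phase, $\PP_y(\tau>u+\delta)\ge\varepsilon_0\PP_y(\tau>u)$ for all real $u$. Applying this at the first entrance to a sticky phase gives
\begin{equation}\label{eq:sticky}
\PP(\tau\in I_0,\ B^c)\le\varepsilon_0^{-1}\,\PP(\tau>1)\le C\Delta .
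\end{equation}
If $y$ is not sticky, then $|\rho_y|\le(1-e^{-\sigma\delta})+\varepsilon_0=1-\varepsilon_0$.

\emph{Cases} (ii) \emph{and} (iii)(b). Let $W$ be the supremum of $\PP(\tau\in I)$ over the intervals $I$ of length $\delta$. If $y$ is not sticky, \eqref{eq:ren} gives
\[
\EE(R_y;\ \tau\in I_0)\le L\,\PP(\tau\in I_0)+W\sum_{k\ge L}(k+1)(1-\varepsilon_0)^k .
\]
In (ii) we use $W\le1$ and take $L=\lceil C'\log n\rceil$, with $C'$ so large that the last sum is $o(\delta^{\beta+1})$. In (iii)(b) we use $L=1$ and $W\le C\delta^{\beta+1}+2\Delta$. In both cases $\EE(N;\ \tau\in I_0,\ B)\le CnL(\delta^{\beta+1}+\Delta)$. Markov's inequality, \eqref{eq:bad} and \eqref{eq:sticky} give \eqref{eq:goal}.

\emph{Case} (iii)(c). Put $\Phi(u)=\PP(U\le u,\ B)$. Cut all the blocks at $y$ out of a marked path and join the initial part to the final part. This preserves $B$. It increases $U$ by at most one, because every layer of the new path, except the one at the junction, is a layer of the old path. The product structure behind \eqref{eq:ren} therefore gives
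\[
\PP(U\le u,\ B,\ R_y=k+1)\le|\rho_y|^k\,\Phi(u+1).
\]
Only phases that are not sticky are visited on $B$, so $\EE(N;\ U\le u,\ B)\le n\varepsilon_0^{-2}\Phi(u+1)$. For small $\varepsilon$ it follows that
\[
\PP(U\le u,\ B,\ N\ge N_0)\le\tfrac12\Phi(u+1).
\]
If $U\le u\le\sigma a/4$ and $N<N_0$, then $J<\sigma a/2$ by \eqref{eq:N}. In that case either $\tau\le a$, or $[0,a]$ contains fewer than $\sigma a/2$ marks. Consequently
\[
\Phi(u)\le\Delta+e^{-c\sigma}+\tfrac12\Phi(u+1)\qquad(u\le\sigma a/4).
\]
Iterating $\lfloor\sigma a/8\rfloor$ times from $u=\sigma a/8$ gives $\Phi(\sigma a/8)\le2\Delta+Ce^{-c/\delta}$. With \eqref{eq:sticky}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Construction of the approximating schemes}

Let $f$ be as in case (A) or (B) of Theorem~\ref{thm:main}. We write $w^+$ and $w^-$ for positive and negative parts, and $\widehat G(\omega)=\int G(x)e^{-i\omega x}dx$.

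Fix an even smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\Pi_\Omega$ be the Fourier multiplier $\chi(\omega/\Omega)$. Suppose that $\Psi$ is analytic and bounded by $M$ in the disc $|\omega|\le3\Omega$. The \emph{kernel with symbol} $\Psi$ is defined by $\widehat\kappa(\omega)=\chi(\omega/\Omega)\Psi(\omega)$. Cauchy's estimates and integration by parts give
\begin{equation}\label{eq:kernel}
|\kappa(u)|\le C_rM\,\Omega\,(1+\Omega|u|)^{-r}\qquad\text{for every } r .
\end{equation}
All the kernels below are real. We call $\kappa$ \emph{regular} if $\Psi(0)=1$ and $M\le e^{18}$.

Next we cut $f$ into pieces. The variable $d$ runs over the integer powers of $2$. Let $\psi_0(y)=\exp\{-1/((y-1)(4-y))\}$ on $(1,4)$ and $\psi_0=0$ elsewhere, and put $\psi=\psi_0/\sum_d\psi_0(\cdot/d)$ on $(1,4)$ and $\psi=0$ elsewhere. Then $\sum_d\psi(y/d)=1$ for $y>0$, and every positive power of $\psi$ is smooth.

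In case (A) the pieces are $f(x)\psi((x-a)(1-x)/d)$. For small $d$ we split this function into its part near $a$ and its part near $1$. In case (B) we extend $f_1$ to a smooth positive function on $[-3,1]$, extend $f$ as $(1-x)^\beta f_1(x)$, and use the pieces
\[
\varphi_d(x)=f(x)\,\psi((1-x)/d),\qquad d\le1 .
\]
Their sum equals $f$ on $[-1,1)$. Errors are always measured on $x>0$.

Fix an integer $m>4(\max(\alpha,\beta)+1)$. Each piece $\varphi$ of scale $d$ is supported within distance $Cd$ of an endpoint $x_0$. If $\theta$ is the exponent of $f$ at $x_0$, then $\varphi=d^{\theta}u^m$, where $u\ge0$ is smooth and $|u^{(j)}|\le C_jd^{-j}$.

\begin{lemma}\label{lem:piece}
Let $\varphi$ be a piece of scale $d$, and let $\Omega d\ge1$. Every kernel satisfying \eqref{eq:kernel} obeys
\begin{equation}\label{eq:crude}
|\kappa*\varphi(x)|\le CMd^{\theta}(1+|x-x_0|/d)^{-3}.
\end{equation}
If $\kappa$ is regular, then
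\begin{equation}\label{eq:fine}
(\kappa*\varphi)^-(x)+|\Pi_\Omega\varphi(x)-\varphi(x)|\le Cd^{\theta}(\Omega d)^{-m}(1+|x-x_0|/d)^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
If $|x-x_0|\ge C'd$ with $C'$ large, then $\varphi(x)=0$, and \eqref{eq:kernel} with $r=m+3$ gives $|\kappa*\varphi(x)|\le CMd^\theta(\Omega d)^{-m}(d/|x-x_0|)^3$. This proves both bounds for such $x$.

For the other $x$, \eqref{eq:crude} follows from $\|\kappa\|_1\le CM$. If $\kappa$ is regular, it has integral one and $j$th absolute moment $O(\Omega^{-j})$. Also $|\varphi^{(j)}|\le Cd^{\theta-j}u^{m-j}$ for $j\le m$. Taylor's formula and Young's inequality give
\[
d^{-\theta}\,\kappa*\varphi\ \ge\ u^m-C\sum_{j=1}^{m}(\Omega d)^{-j}u^{m-j}\ \ge\ -C(\Omega d)^{-m}.
\]
For the kernel of $\Pi_\Omega$ all moments of positive order vanish, so only the Taylor remainder is left.
\end{proof}

Now let $\mu$ be large and $\sqrt\mu\le\Omega\le\mu^{2/3}$. Let $\kappa_k$ be the kernel with symbol $(1+i\omega/\mu)^ke^{-i\omega k/\mu}$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, we may take $M=\exp(18\Omega^2/\mu)$ for all $k\le2\mu$. For an integrable function $G$ define the weights
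\[
w_k[G]=(\kappa_k*G)(k/\mu)=\frac1{2\pi}\int\widehat G(\omega)\,\chi(\omega/\Omega)\,(1+i\omega/\mu)^k\,d\omega .
\]

\begin{lemma}\label{lem:weights}
If $G$ vanishes on $(1,\infty)$, then for every $r$
\[
\Bigl\|\sum_{0\le k\le2\mu}w_k[G]\,p_k(\mu\,\cdot)-G\Bigr\|_{L^1(0,\infty)}
\le\|\Pi_\Omega G-G\|_{L^1(0,3/2)}+C_rM\mu^{-r}\|G\|_1 .
\]
\end{lemma}

\begin{proof}
We have $\sum_{k\ge0}(1+i\omega/\mu)^kp_k(\mu x)=e^{i\omega x}$, so the sum over all $k$ equals $\Pi_\Omega G(x)$. Moreover $|w_k[G]|\le\Omega\|G\|_1(1+2\Omega/\mu)^k$. For $x\le3/2$, the Poisson tail bound shows that the terms with $k>2\mu$ contribute at most $Ce^{-c\mu}\|G\|_1$.

On $(3/2,\infty)$ the function $G$ vanishes. For $k\le5\mu/4$ the integral of $p_k(\mu x)$ over this set is at most $e^{-c\mu}$, and $|w_k[G]|\le CM\Omega\|G\|_1$. For $5\mu/4<k\le2\mu$, \eqref{eq:kernel} gives $|w_k[G]|\le C_rM\mu^{-r}\|G\|_1$, and $\int_0^\infty p_k(\mu x)dx=1/\mu$.
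\end{proof}

\subsubsection{Schemes without feedback}

\begin{theorem}\label{thm:chain}
Put $\theta_*=\min(\alpha,\beta)$ in case {\rm(A)} and $\theta_*=\beta$ in case {\rm(B)}. Then $\Delta_n^0(f)\le Cn^{-(\theta_*+1)/2}$. This bound is attained by the virtual phase chain with modified probabilities $q_i$.
\end{theorem}

\begin{proof}
Take $\mu=(n-1)/2$ and $\Omega=\sqrt\mu$, so that the kernels $\kappa_k$ with $k\le2\mu$ are regular. Let $f_0$ be the sum of the pieces with $d\ge1/\Omega$, and put $w_k=w_k[f_0]$. The omitted pieces have total mass $O(\Omega^{-\theta_*-1})$. Since $\mu d\ge1$, \eqref{eq:fine} gives
\begin{equation}\label{eq:neg}
\|\Pi_\Omega f_0-f_0\|_1+\frac1\mu\sum_{k\le2\mu}w_k^-
\le C\sum_{\text{pieces of }f_0}d^{\theta+1}(\Omega d)^{-m}.
\end{equation}
The right side is $O(\Omega^{-\theta_*-1})$. By Lemma~\ref{lem:weights}, the function $\sum_{k\le2\mu}w_k^+p_k(\mu x)$ is within $C\Omega^{-\theta_*-1}$ of $f$. It uses $n$ phases.
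\end{proof}

If $\theta_*=0$, the original weights \eqref{eq:vp} already suffice. They give the density $\EE f((\Xi+V)/\mu)$, where $\Xi$ is Poisson with mean $\mu x$ and $V$ is independent and uniform on $(0,1)$. For $f=\mathbf 1_{[0,y]}$ and $x\le1$, Chebyshev's inequality bounds the error at $x$ by $\min\{1,C/(\mu(x-y)^2)\}$, whose integral is $O(\mu^{-1/2})$. When $\theta_*=0$, the density $f$ has bounded variation and is a mixture of such indicators under a finite signed measure. The error on $(0,\infty)$ is at most twice the error on $(0,1)$, because both functions are probability densities. Thus the unmodified method, with $\mu=n$, has the optimal order $n^{-1/2}$.

\subsubsection{Schemes with feedback}

A ring of $n$ phases that is traversed about $\log n$ times measures age to within $(n\log n)^{-1/2}$, but only modulo its period. It can reproduce the end of $f$ sharply, at the price of an echo in every other period. Exponential damping makes the later echoes small and the earlier ones large. For $\beta>0$ the earlier echoes still lie far below $f$, and we subtract them from the weights of the virtual phase chain.

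\begin{theorem}\label{thm:ring}
In case {\rm(B)} with $\beta>0$, we have $\Delta_n(f)\le C(n\log n)^{-(\beta+1)/2}$.
\end{theorem}

\begin{proof}
Let $\delta$ be a small power of $2$, and put
\[
\lambda=\frac{\beta}{580}\log\frac1\delta,\qquad \mu=\frac1{\lambda\delta^2}.
\]
It suffices to obtain the error $C\delta^{\beta+1}$ with at most $5\mu$ phases. The pieces with $d<\delta$ have total mass $O(\delta^{\beta+1})$ and are omitted.

\emph{Step 1: the rings.} We build one ring for each scale $d=t\delta$ with $t\in\{1,2,4,\dots\}$ and $t\le\lambda$. Its number of phases, period, rate and frequency cutoff are
\[
n_t=\lceil\mu/t\rceil,\qquad \ell=t^{1/2}/\lambda,\qquad \nu=n_t/\ell,\qquad \Omega_t=t^{-3/4}/\delta .
\]
Thus $\nu\ge\Omega_t^2$ and $\Omega_td=t^{1/4}$. Put $s(\omega)=\nu(e^{i\omega/\nu}-1)$. For complex $|\omega|\le3\Omega_t$ we have $|s(\omega)-i\omega|\le9$. Hence the kernel $\kappa$ with cutoff $\Omega_t$ and symbol $e^{i\omega-s(\omega)}$ is regular.

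Let $\Lambda$ be the convolution of $(1+y^2)^{-1}$ with the Fej\'er kernel. Then $\Lambda(y)\asymp(1+y^2)^{-1}$, and $\widehat\Lambda$ is supported in $[-1,1]$. By Lemma~\ref{lem:piece}, for a large constant $C_1$ the function
\[
v(u)=\kappa*\varphi_d(u)+C_1d^\beta t^{-m/4}\Lambda((u-1)/d)
\]
satisfies
\begin{equation}\label{eq:v}
0\le v(u)\le Cd^\beta(1+|u-1|/d)^{-2},\qquad \operatorname{supp}\widehat v\subset[-2\Omega_t,2\Omega_t].
\end{equation}
Let $\tilde v(u)=\sum_{j\in\mathbb Z}v(u-j\ell)$. The ring starts in phase $0$, moves from $k$ to $k+1$ modulo $n_t$ at rate $\nu$, and is killed at rate $\lambda$. Give phase $k$ the weight $e^\lambda\tilde v(k/\nu)\ge0$. By Section~3, the function
\begin{equation}\label{eq:g}
g_t(x)=e^{-\lambda(x-1)}\sum_{k\ge0}\tilde v(k/\nu)\,p_k(\nu x)
=\frac{e^{-\lambda(x-1)}}{\ell}\sum_{\omega\in(2\pi/\ell)\mathbb Z}\widehat v(\omega)\,e^{xs(\omega)}
\end{equation}
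is a multiple of the density of a scheme of order $n_t$. The second expression comes from the Fourier series of $\tilde v$. It is a finite sum and defines $g_t$ for all real $x$.

\emph{Step 2: accuracy near and beyond the endpoint.} Put $x_1=1-1/(2\lambda)$. We claim that
\begin{equation}\label{eq:ringerr}
\|g_t-\varphi_d\|_{L^1(x_1,\infty)}\le Cd^{\beta+1}\bigl(t^{-m/4}+e^{-\sqrt t/4}+\lambda d\bigr).
\end{equation}
On $(x_1,\infty)$ the factor $e^{-\lambda(x-1)}$ is bounded and has integral $O(1/\lambda)$.

First consider the term $j=0$ of $\tilde v$. The part containing $\Lambda$ contributes at most $Cd^{\beta+1}t^{-m/4}$, because $\nu d\ge1$. For the other part,
\[
\sum_k(\kappa*\varphi_d)(k/\nu)\,p_k(\nu x)
=\frac1{2\pi}\int\widehat\varphi_d(\omega)\,\chi(\omega/\Omega_t)\,e^{(x-1)(s(\omega)-i\omega)}e^{i\omega x}\,d\omega .
\]
For $0\le x\le2$ the symbol $e^{(x-1)(s(\omega)-i\omega)}-1$ is bounded by $C|x-1|$. By \eqref{eq:crude}, the last display is within $Cd^{\beta+2}$ of $\Pi_{\Omega_t}\varphi_d$ in $L^1(0,2)$. By \eqref{eq:fine}, $\|\Pi_{\Omega_t}\varphi_d-\varphi_d\|_1\le Cd^{\beta+1}t^{-m/4}$. Multiplication by $e^{-\lambda(x-1)}$ changes $\varphi_d$ by at most $C\lambda d^{\beta+2}$ in $L^1$. For $x>2$, \eqref{eq:v} and the Poisson tail bound give $\sum_kv(k/\nu)p_k(\nu x)\le Cd^{\beta+2}$. So the term $j=0$ approximates $\varphi_d$ with the accuracy stated in \eqref{eq:ringerr}.

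For $j\ne0$, split $v(u-j\ell)$ into its core, where $|u-1-j\ell|\le1/(8\lambda)$, and its tail. Since $\ell\ge1/\lambda$, \eqref{eq:v} bounds the sum of all the tails by $C\lambda^2d^{\beta+2}$. They therefore contribute at most $C\lambda d^{\beta+2}$.

The cores with $j<0$ lie in $u\le1-7/(8\lambda)$. For $x\ge x_1$ the corresponding indices $k=\nu u$ have total Poisson probability at most $e^{-c\nu/\lambda^2}$. This is smaller than any power of $\delta$.

On a core with $j>0$ we have $k/\nu-1\ge j\ell/2$. Since $\lambda^2\le\nu$,
\[
\int_0^\infty e^{-\lambda(x-1)}p_k(\nu x)\,dx=\frac{e^\lambda\nu^k}{(\nu+\lambda)^{k+1}}
\le\frac C\nu\,e^{-\lambda(k/\nu-1)/2}\le\frac C\nu\,e^{-j\sqrt t/4}.
\]
These cores contribute at most $Cd^{\beta+1}e^{-\sqrt t/4}$ in total. This proves \eqref{eq:ringerr}. As $m>4(\beta+1)$ and $\lambda^{\beta+3}\delta\to0$, the sum of \eqref{eq:ringerr} over $t$ is $O(\delta^{\beta+1})$.

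\emph{Step 3: weights for the earlier echoes.} Choose a smooth $\zeta$ with $0\le\zeta\le1$ and $|\zeta^{(j)}|\le C_j\lambda^j$, equal to $1$ on $[0,x_1]$ and to $0$ outside $[-1/\lambda,1-1/(4\lambda)]$. Put $G=\zeta\sum_tg_t$. By \eqref{eq:g}, $G$ is a linear combination of the functions
\[
\zeta(x)\,e^{-\lambda(x-1)+x\operatorname{Re}s(\omega)}\cdot e^{ix\operatorname{Im}s(\omega)},
\qquad|\operatorname{Re}s(\omega)|\le9,\quad|\operatorname{Im}s(\omega)|\le2/\delta .
\]
The absolute values of the coefficients sum to at most $C\sum_t\Omega_t(t\delta)^{\beta+1}\le C\lambda^{\beta+1}\delta^\beta$. The $j$th derivative of the factor before the dot is at most $C_je^\lambda\lambda^j$. Hence the integral of the modulus of its Fourier transform over $|\omega|\ge2/\delta$ is smaller than any power of $\delta$. Therefore
\[
\|G\|_\infty\le Ce^{2\lambda}\delta^\beta,\qquad \|\Pi_{4/\delta}G-G\|_\infty=O(\delta^r)\quad\text{for every }r.
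\]
Let $w_k'=w_k[G]$ be the weights for the rate $\mu$ and the cutoff $\Omega=4/\delta$, so that $M=e^{288\lambda}$. By Lemma~\ref{lem:weights} they reproduce $G$ in $L^1(0,\infty)$ with error $O(\delta^r)$. By \eqref{eq:kernel}, for $k\le2\mu$,
\begin{equation}\label{eq:wprime}
|w_k'|\le Ce^{290\lambda}\delta^\beta=C\delta^{\beta/2},
\qquad\text{and}\qquad w_k'=O(\delta^r)\ \text{ if }\ k/\mu\ge1-1/(8\lambda).
\end{equation}

\emph{Step 4: cancellation.} Let $f_0=\sum_{\lambda\delta<d\le1}\varphi_d$, and let $w_k=w_k[f_0]$ be the weights for the rate $\mu$ and the cutoff $\sqrt\mu$. If $d=t\delta$ with $t>\lambda$, then $\sqrt\mu\,d\ge\sqrt t$. So the right side of \eqref{eq:neg} is now $O(\delta^{\beta+1})$.

The function $f_0$ is bounded and equals $f$ on $[-1,1-4\lambda\delta]$. Hence $|f_0(x')-f(x)|\le C\lambda|x'-x|$ for $0\le x\le1-1/(8\lambda)$ and all $x'$. For $k/\mu\le1-1/(8\lambda)$ and small $\delta$, it follows that
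\[
w_k\ge f(k/\mu)-C\lambda\mu^{-1/2}\ge c\lambda^{-\beta}\ge|w_k'| .
\]
For the other $k$, \eqref{eq:wprime} gives $(w_k-w_k')^-\le w_k^-+O(\delta^r)$. Thus $\mu^{-1}\sum_{k\le2\mu}(w_k-w_k')^-\le C\delta^{\beta+1}$. Our approximant is
\[
\sum_{k\le2\mu}(w_k-w_k')^+\,p_k(\mu x)+\sum_tg_t(x).
\]
By Lemma~\ref{lem:weights}, it is within $C\delta^{\beta+1}$ of
\[
f_0-G+\sum_tg_t=f_0+(1-\zeta)\sum_tg_t
\]
in $L^1(0,\infty)$. The factor $1-\zeta$ vanishes on $[0,x_1]$ and equals $1$ on the support of each $\varphi_{t\delta}$ with $t\le\lambda$. By Step 2, the last function is within $C\delta^{\beta+1}$ of $\sum_{\delta\le d\le1}\varphi_d$, and hence of $f$. The number of phases is at most $2\mu+1+\sum_t\lceil\mu/t\rceil\le5\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The uniform distance between distribution functions is at most the $L^1$ distance between densities. It is therefore enough to have lower bounds for the first and upper bounds for the second. In case (A), combine Theorem~\ref{thm:lower}(i) and (iii)(c) with Theorem~\ref{thm:chain}. In case (B), the order without feedback follows from Theorem~\ref{thm:lower}(iii)(a) and Theorem~\ref{thm:chain}. For $\beta\le0$, every interval of length $y$ has mass at most $Cy^{\beta+1}$, so Theorem~\ref{thm:lower}(iii)(b) extends the lower bound to all schemes. For $\beta>0$, combine Theorem~\ref{thm:lower}(ii) with Theorem~\ref{thm:ring}.
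\end{proof}

\section{Conclusion}

We have found the exact order of the best $n$-phase approximation for the densities \eqref{eq:f} in the cases $a>0$ and $a=\alpha=0$. For a fertility schedule that begins at a positive age, the virtual phase chain with modified transition probabilities is optimal in order among all Markov schemes. The same holds for a lifetime density that does not vanish at the limiting age. For a lifetime density that is positive at birth and vanishes like a power at the limiting age, no scheme without feedback is optimal. Adding $O(\log\log n)$ rings to the chain saves a factor of order $\log n$ in the number of phases, and no scheme saves more.

The results concern one time-independent density at a time, and our constants are far too large to suggest a practical design. The asymptotic constants, the effect of feedback when $a=0$ and $\alpha\ne0$, and the joint approximation of survival and time-dependent fertility are not determined here.

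\end{document}
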